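\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\D{{\bf D}}
\def\G{{\bf G}} \def\I{{\bf I}} \def\PP{{\bf P}} \def\Q{{\bf Q}}
\def\R{{\bf R}} \def\U{{\bf U}} \def\V{{\bf V}}
\def\dd{{\bf d}} \def\ii{{\bf i}} \def\pp{{\bf p}} \def\uu{{\bf u}} \def\w{{\bf w}}
\def\1{{\bf 1}}
\def\Si{\boldsymbol{\Sigma}} \def\Pii{\boldsymbol{\Pi}}
\def\EM{{\mathcal E}} \def\OM{{\mathcal O}}
\def\RB{{\mathbb R}} \def\CB{{\mathbb C}} \def\EB{{\mathbb E}}
\def\tr{\mathrm{tr}} \def\rk{\mathrm{rank}}

\begin{document}

\title{The Second Stage of CUR Matrix Decomposition:\\ A Sharp Lower Bound and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
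\maketitle

\begin{abstract}
A two-stage CUR algorithm first projects a matrix onto $c$ of its columns and then onto $r$ of its rows.
Wang, Zhang, and Li asked by what factor the second projection must increase the squared Frobenius error, and they suggested $1+c/r$.
We show that, when the algorithm chooses both the columns and the rows, the worst-case factor is
$2/(1+\sqrt{1-c/r})$, up to an error in the excess over $1$ that is relatively negligible as $c\to\infty$, uniformly in $r\ge c$.
For $r\gg c$ the factor is about $1+c/(4r)$, and the suggested bound fails for every pair $c\le r$.
Hadamard and Fourier matrices give the lower bound.
A deterministic polynomial-time algorithm matches it, and can do so while keeping the first stage near-optimal for any target rank $k=o(c)$.
We also show that no single matrix forces a factor $1+\Omega(c/r)$ at all sizes:
over a range of large sizes with ratio $L$, the best constant is $(1+o(1))\ln\ln L/\ln L$.
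\end{abstract}

\section{Introduction}

Low-rank approximations are easier to interpret when they are built from the data themselves.
The {\it CUR matrix decomposition} approximates a matrix $\A$ by a product $\C\U\R$,
in which $\C$ holds $c$ columns of $\A$ and $\R$ holds $r$ rows.
For given $\C$ and $\R$, the best middle factor in the Frobenius norm is $\U=\C^\dag\A\R^\dag$.
The relative-error algorithms of \citet{drineas2008}, \citet{wang2012}, and \citet{wang2013} are analyzed in two stages.
Stage~1 compares $\|\A-\C\C^\dag\A\|_F^2$ with the error of the best rank-$k$ approximation $\A_k$.
Stage~2 accounts for the further loss, which is measured by the {\it second-stage ratio}
\begin{equation}\label{eq:ratio}
\frac{\|\A-\C\C^\dag\A\R^\dag\R\|_F^2}{\|\A-\C\C^\dag\A\|_F^2}.
\end{equation}

The limits of Stage~1 are well understood.
There are matrices on which every choice of $c$ columns loses a factor of essentially $1+k/c$ \citep{boutsidis2011},
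and volume sampling loses at most $1+k/(c-k+1)$ \citep{guruswami2012}.
At the end of their paper, \citet{wang2012} asked for a lower bound for CUR and for an algorithm attaining it.
Specifically, they asked whether (\ref{eq:ratio}) obeys a similar bound, and they put forward $1+\rk(\C)/r$ as a candidate.

The lower bounds proved since then \citep{boutsidis2014,wang2016} compare the final error with $\|\A-\A_k\|_F$.
They do not tell us in which stage the loss occurs, so they do not bound (\ref{eq:ratio}).
If an adversary is allowed to prescribe $\C$, the candidate follows at once from the bound for Stage~1 (see Section~\ref{sec:problem}).
But a CUR algorithm picks its own columns, and a lower bound against it has to hold for every $\C$ as well as every $\R$.
To our knowledge, the best bound of this kind has not been determined.

In this paper we determine it. Theorem~\ref{thm:main} shows that the worst-case value of the best attainable second-stage ratio is
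\[
1+\big(1+o(1)\big)\,\frac{c}{(\sqrt r+\sqrt{r-c}\,)^2}\qquad(c\to\infty,\ \textrm{uniformly in } r\ge c).
\]
Thus a ratio of $1+\epsilon$ costs about $c(1+\epsilon)^2/(4\epsilon)$ rows.
For small $\epsilon$ this is one eighth of the number used by \citet{wang2012},
and one quarter of what any guarantee for prescribed columns must use.
The saving does not come from a poor first stage (Theorem~\ref{thm:alg}).
Theorem~\ref{thm:window} then shows that, if one matrix must serve a wide range of sizes, even the order $c/r$ is lost, and it finds the exact rate of the loss.
The upper bounds rest on an inequality for the overlap of two volume samples of different sizes (Lemma~\ref{lem:overlap}).

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:previous} recalls earlier bounds.
Section~\ref{sec:background} states the problem and the tools we borrow.
Section~\ref{sec:main} presents our results, and Section~\ref{sec:comparison} compares them with the earlier ones.
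The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Notations}\label{sec:notation}

Matrices are real or complex, $\A^*$ is the conjugate transpose, and $\A^\dag$ is the Moore--Penrose inverse.
For an $m\times n$ matrix $\A$ of rank $\rho$, we write $\lambda_1\ge\dots\ge\lambda_\rho>0$ for the {\it squared} nonzero singular values,
$\uu_1,\dots,\uu_\rho$ for the left singular vectors, and $\A_k$ for the truncated SVD of rank $k$.
The columns indexed by a set $J$ form $\A_{:,J}$.
The $j$-th column of the identity is $\ii_j$, and $\1$ is the all-ones vector.

For selected columns $\C$ and rows $\R$, put $\PP=\C\C^\dag$ and $\Q=\R^\dag\R$. The errors of the two stages are
\[
\EM_1=\|(\I-\PP)\A\|_F^2,\qquad \EM_2=\|\PP\A(\I-\Q)\|_F^2 .
\]
By orthogonality $\|\A-\PP\A\Q\|_F^2=\EM_1+\EM_2$, so (\ref{eq:ratio}) equals $1+\EM_2/\EM_1$.
Adding rows to $\R$ cannot increase $\EM_2$.

Let $e_j(\cdot)$ be the $j$-th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$.
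We abbreviate $e_j=e_j(\lambda)$, and $\lambda_{-i}$ is $\lambda$ with its $i$-th entry deleted. Define
\[
a_j=\frac{e_j}{e_{j-1}}\ \ (1\le j\le\rho),\qquad
f_j=(j+1)a_{j+1}\ \ (0\le j<\rho),\qquad
p^{(j)}_i=\frac{\lambda_i\,e_{j-1}(\lambda_{-i})}{e_j}\ \ (0\le j\le\rho).
\]
The vector $\pp^{(j)}\in[0,1]^\rho$ has sum $j$. From $e_j=e_j(\lambda_{-i})+\lambda_ie_{j-1}(\lambda_{-i})$ we get
\begin{equation}\label{eq:shift}
1-p_i^{(j)}=\frac{e_j(\lambda_{-i})}{e_j},\qquad
\lambda_i\big(1-p_i^{(j)}\big)=a_{j+1}\,p_i^{(j+1)}\quad(0\le j<\rho).
\end{equation}
Finally, for $0<\beta\le1$ and $0\le w\le 1$ with $\beta w<1$, let
\[
\varphi(\beta)=\frac{1-\sqrt{1-\beta}}{1+\sqrt{1-\beta}}=\frac{\beta}{(1+\sqrt{1-\beta}\,)^2},
\qquad
\psi(\beta,w)=\frac{\beta w(1-w)}{1-\beta w}.
\]
The function $\varphi$ is increasing, with inverse $\epsilon\mapsto4\epsilon/(1+\epsilon)^2$ on $(0,1]$.

\section{Previous Work on Bounds for CUR Matrix Decomposition}\label{sec:previous}

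Section~\ref{sec:prev_upper} recalls guarantees for Stage~2, and Section~\ref{sec:prev_lower} recalls lower bounds relative to $\A_k$.

\subsection{Upper Bounds for the Second Stage}\label{sec:prev_upper}

\citet{drineas2008} showed that $\OM(c\epsilon^{-2}\log c)$ rows bring (\ref{eq:ratio}) down to $1+\epsilon$ with constant probability.
The fast row selection theorem of \citet{wang2012}, applied with target rank $c$, improves this as follows.

\begin{proposition}[Fast Row Selection]\label{prop:wzl}
Let $\C$ consist of $c$ independent columns of a real matrix $\A$, with $2\le c<\rho$.
A randomized algorithm finds $r=\frac{2c}{\epsilon}(1+o(1))$ rows, as $\epsilon\to0$, for which
$\EB\,\EM_2\le\epsilon\|\A-\A_c\|_F^2\le\epsilon\,\EM_1$.
\end{proposition}

The underlying adaptive sampling bound was developed further by \citet{wang2013}.
\citet{epperly2025} compares weighted and unweighted cross approximations with the column projection error, also for a given set of columns.
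Closest to our method is the work of \citet{cortinovis2019}.
They apply derandomized volume sampling separately to the columns and the rows, with $c=r$, and use $\EM_2\le\|\A(\I-\Q)\|_F^2$.
For volume sampling this inequality gives $\EB\,\EM_2\le\EB\,\EM_1$.
It discards the projector $\PP$, however, and so it gives no ratio tending to $1$ as $r/c$ grows.

\subsection{Lower Bounds Relative to the Truncated SVD}\label{sec:prev_lower}

The model for our question is the following result of \citet{boutsidis2011}; see also \citet{guruswami2012}.

\begin{proposition}[Lower Bound for Column Selection]\label{prop:bdm}
For all $1\le k\le c$ and $\xi>0$, there is a real matrix $\A$ of rank greater than $k$ on which every choice of $c$ columns has
$\EM_1\ge(1+k/c-\xi)\|\A-\A_k\|_F^2$.
\end{proposition}

\citet{boutsidis2014} proved that $\Theta(k/\epsilon)$ columns and rows are necessary and sufficient for a CUR error of $(1+\epsilon)\|\A-\A_k\|_F^2$.
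For symmetric matrices with $\R=\C^T$, \citet{wang2016} proved a lower bound of essentially $(1+2k/c)\|\A-\A_k\|_F^2$.

\section{Theoretical Backgrounds}\label{sec:background}

Section~\ref{sec:problem} makes the question precise. Sections~\ref{sec:volume} and~\ref{sec:tools} state the known results that our proofs use.

\subsection{Prescribed Columns and Selected Columns}\label{sec:problem}

\citet{wang2012} observed that Stage~2 contains column selection as a special case. This settles the question for prescribed columns.
Take the transpose of the matrix in Proposition~\ref{prop:bdm}, with $(c,r)$ in place of $(k,c)$,
and multiply it on the right by its right singular vectors to obtain $\A$.
The inner products between rows are unchanged, and the first $c$ columns of $\A$ have $\EM_1=\|\A-\A_c\|_F^2$.
For this particular $\C$, any $r$ rows give $\EM_1+\EM_2\ge\|\A(\I-\Q)\|_F^2\ge(1+c/r-\xi)\EM_1$.

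That argument says nothing about the other choices of $\C$. A lower bound for all CUR algorithms is a bound on
\[
\delta_\A(c,r)=\min\Big\{\frac{\EM_2}{\EM_1}\;:\;\C \textrm{ has $c$ independent columns of $\A$},\ \ \R \textrm{ has at most $r$ rows of $\A$}\Big\},
\]
which we define for $1\le c\le r$ and $\rk(\A)>c$. Here $c=\rk(\C)$, as in the question.
Let $\Delta_\RB(c,r)\le\Delta_\CB(c,r)$ be the suprema of $\delta_\A(c,r)$ over real and over complex matrices of all dimensions.
In these terms, the candidate bound is $\Delta_\RB(c,r)\ge c/r$.

\subsection{Volume Sampling}\label{sec:volume}

A {\it volume sample} of $j\le\rho$ columns is a set $J$ of size $j$ drawn with probability $\det(\A_{:,J}^*\A_{:,J})/e_j$ \citep{deshpande2006}.
A volume sample of rows is one of the columns of $\A^*$.
The next formula is known; \citet{belhadji2020} give it for kernels. We include a short proof in Appendix~\ref{sec:proof_vs}.

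\begin{lemma}[The Expected Projector]\label{lem:projector}
For a volume sample of $j$ columns, $\EB\,\PP=\Pii_j(\A):=\sum_{i=1}^\rho p_i^{(j)}\uu_i\uu_i^*$.
\end{lemma}

By (\ref{eq:shift}), a volume sample of $c<\rho$ columns has $\EB\,\EM_1=f_c$.
\citet{guruswami2012} showed that $f_c\le\frac{c+1}{c+1-k}\|\A-\A_k\|_F^2$ for every $k\le c$.

\subsection{Schur Polynomials and Concentration}\label{sec:tools}

Write $s_\nu$ for the Schur polynomial of a partition $\nu$. It is positive on $(0,\infty)^N$ when $\nu$ has at most $N$ parts.
For the partition $(2^j)$ with $j$ parts equal to $2$, the dual Jacobi--Trudi identity reads
$s_{(2^j)}=e_j^2-e_{j-1}e_{j+1}$ \citep[Chapter~I.3]{macdonald1995}.

\begin{lemma}[{\citealp[Proposition~1.11]{khare2017}}]\label{lem:kt}
Let $\nu$ and $\nu'$ be partitions with at most $N$ parts and $\nu_i\le\nu'_i$ for all $i$.
Then $s_{\nu'}/s_\nu$ is nondecreasing in each coordinate on $(0,\infty)^N$.
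\end{lemma}

The second tool is the Gromov--Milman concentration inequality. It is needed only for Theorem~\ref{thm:window}.

\begin{lemma}[{\citealp[Theorem~5.17]{meckes2019}}]\label{lem:conc}
Let $\U,\V$ be independent and Haar distributed on $SO(n)$.
If the real function $F(\U,\V)$ is $\Lambda$-Lipschitz for the distance $(\|\U-\U'\|_F^2+\|\V-\V'\|_F^2)^{1/2}$, then
\[
\Pr\big(|F-\EB F|\ge t\big)\le2\exp\big(-(n-2)t^2/(24\Lambda^2)\big).
\]
\end{lemma}

\section{Main Results}\label{sec:main}

We state five theorems. Theorem~\ref{thm:flat} gives the hard matrices and Theorem~\ref{thm:vs} gives the opposite inequality.
Theorem~\ref{thm:alg} turns the latter into a deterministic algorithm.
Theorem~\ref{thm:main}, our answer to the question, combines Theorems~\ref{thm:flat} and~\ref{thm:vs}.
Theorem~\ref{thm:window} treats many sizes at once.

\subsection{The Lower Bound}

Call an $n\times n$ unitary matrix {\it flat} if all its entries have modulus $n^{-1/2}$.
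Normalized Fourier matrices and normalized Hadamard matrices are flat. On such a matrix, all selections of a given size are equally good.

\begin{theorem}[Flat Unitary Matrices]\label{thm:flat}
Let $\A$ be a flat unitary matrix of order $n$.
Any $c<n$ distinct columns and any $r$ distinct rows satisfy
\[
\EM_1=n-c=\|\A-\A_c\|_F^2
\qquad\textrm{and}\qquad
\frac{\EM_2}{\EM_1}=\frac{c\,(n-r)}{n\,(n-c)} .
\]
\end{theorem}

The last expression is $\psi(c/r,\,r/n)$. For $r>c$ it is largest at $n=r+\sqrt{r(r-c)}$, where it equals $\varphi(c/r)$.
So the hard matrices have order at most about $2r$, whereas those behind Proposition~\ref{prop:bdm} are much larger than the sample.

\subsection{Volume Sampling in Both Stages}

Flat matrices are very special, but no other matrix is appreciably harder. Define
\[
\mu_{c,r}=\max_{0\le u\le c}\ \frac{u\,(c+1-u)}{(c+1)(r+1-u)} .
\]

\begin{theorem}[Volume Sampling in Both Stages]\label{thm:vs}
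Let $1\le c\le r<\rho$, and let $\C$ and $\R$ be independent volume samples of $c$ columns and $r$ rows of $\A$. Then
\begin{equation}\label{eq:vs}
\EB\|\A-\C\C^\dag\A\R^\dag\R\|_F^2\le(1+\mu_{c,r})\;\EB\|\A-\C\C^\dag\A\|_F^2 ,
\end{equation}
and $\mu_{c,r}\le\min\big\{\varphi\big(\frac{c+1}{r+1}\big),\frac{c}{r+1}\big\}$.
If $c<r$, then also $f_r\le f_c$ and
\begin{equation}\label{eq:vs2}
\frac{\EB\,\EM_2}{\EB\,\EM_1}\le\psi\Big(\frac{c+1}{r+1},\ \frac{f_r}{f_c}\Big).
\end{equation}
\end{theorem}

Inequality (\ref{eq:vs2}) explains the constant $1/4$. For $r\gg c\gg1$ its right side is about $\frac cr\,y(1-y)$, where $y=f_r/f_c$.
If $y$ is near $0$, the rows leave a residual that is small compared with $\EM_1$.
If $y$ is near $1$, the residual is spread over many directions, and little of it lies in the span of $\C$.

\subsection{The Deterministic CUR Algorithm}

The ratio (\ref{eq:ratio}) could be small merely because its denominator is large.
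Algorithm~\ref{alg} guards against this by controlling both stages with one potential. For $0\le\theta<1$ and $1\le k\le c$, let
\[
\Phi(\PP,\Q)=\frac{1-\theta}{\mu_{c,r}}\,\tr\big(\PP\A(\I-\Q)\A^*\big)
+\frac{\theta(c+1)}{k}\,\tr\big((\I-\PP)\A_k\A_k^*\big)-\tr\big((\I-\PP)\A\A^*\big).
\]
For a set $J$ of at most $c$ independent columns, with projector $\PP_J$ onto their span, let
\[
\bar\PP(J)=\PP_J+\Pii_{c-|J|}\big((\I-\PP_J)\A\big).
\]
For a set $I$ of independent rows, define $\bar\Q(I)$ in the same way, with $\A^*$ and $r'=\min\{r,\rho\}$ in place of $\A$ and $c$.
The algorithm follows the method of conditional expectations, which \citet{deshpande2010} and \citet{guruswami2012} used for Stage~1.

\begin{algorithm}[tb]
\caption{The Deterministic CUR Algorithm.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\A$ of rank $\rho>c$; integers $1\le k\le c\le r$; a weight $\theta\in[0,1)$;
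\STATE $J\leftarrow\emptyset$, $I\leftarrow\emptyset$;
\STATE {\it // Stage 1}
\WHILE{$|J|<c$}
\STATE Among the columns $j$ outside the span of those in $J$, add one minimizing $\Phi(\bar\PP(J\cup\{j\}),\bar\Q(\emptyset))$;
\ENDWHILE
\STATE {\it // Stage 2}
\WHILE{$|I|<r'$}
\STATE Among the rows $i$ outside the span of those in $I$, add one minimizing $\Phi(\PP_J,\bar\Q(I\cup\{i\}))$;
\ENDWHILE
\RETURN $\C=\A_{:,J}$, $\R=\A_{I,:}$, and $\U=\C^\dag\A\R^\dag$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The Deterministic CUR Algorithm]\label{thm:alg}
Algorithm~\ref{alg} uses $\OM(cn+rm)$ singular value decompositions and matrix products.
It returns $c$ independent columns and at most $r$ rows such that
\[
\|\A-\C\U\R\|_F^2\le\Big(1+\frac{\mu_{c,r}}{1-\theta}\Big)\|\A-\C\C^\dag\A\|_F^2 .
\]
If $\theta(c+1)>k$, the same columns satisfy
\[
\|\A-\C\C^\dag\A\|_F^2\le\Big(1-\frac{k}{\theta(c+1)}\Big)^{-1}\|\A-\A_k\|_F^2 .
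\]
\end{theorem}

The choice $\theta=0$ gives the ratio $1+\mu_{c,r}$.
Relative-error CUR algorithms work in the regime $k\ll c$, and there we may take $\theta=\sqrt{k/(c+1)}$.
Stage~1 then loses a factor $1+o(1)$, and Stage~2 has excess $(1+o(1))\mu_{c,r}$.
Every $\C$ is optimal in Theorem~\ref{thm:flat}, so requiring such an accurate first stage does not change the asymptotic answer below.

\subsection{The Optimal Second-Stage Ratio}

\begin{theorem}[The Optimal Second-Stage Ratio]\label{thm:main}
Let $1\le c\le r$.
\begin{enumerate}
\item[(a)] We have $\Delta_\CB(c,r)\le c/(r+1)<c/r$, and
\[
\varphi\Big(\frac{c}{r+1}\Big)\le\Delta_\CB(c,r)\le\varphi\Big(\frac{c+1}{r+1}\Big).
\]
\item[(b)] With $o(1)$ tending to $0$ as $r\to\infty$, uniformly in $c$,
\[
\big(1-o(1)\big)\,\varphi\Big(\frac cr\Big)\le\Delta_\RB(c,r)\le\Delta_\CB(c,r)\le\Big(1+\frac1c\Big)\varphi\Big(\frac cr\Big).
\]
\item[(c)] Over either field, $\Delta(c,c)=c/(c+1)$ and $\Delta(1,r)=1/(2r)$.
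\end{enumerate}
\end{theorem}

Part (a) can be read as a count of rows. For $0<\epsilon<1$, the ratio $1+\epsilon$ is attainable on every matrix
if $r+1\ge(c+1)\frac{(1+\epsilon)^2}{4\epsilon}$. It is unattainable on some Fourier matrix if $r+1<c\,\frac{(1+\epsilon)^2}{4\epsilon}$.

\subsection{One Matrix for Many Sizes}

The hard matrix in Theorem~\ref{thm:main} depends on $c$ and $r$.
One might hope to keep the form of the candidate bound by finding one matrix on which all selections in a wide range of sizes have ratio at least $1+\gamma\,\rk(\C)/r$,
for an absolute constant $\gamma>0$. For positive integers $M$ and $L$, the best constant on the range $[M,LM]$ is
\[
\gamma(M,L)=\sup_{\A}\ \min_{M\le c\le r\le LM}\ \frac rc\,\delta_\A(c,r),
\]
where $\A$ runs over real matrices of rank greater than $LM$. This constant tends to zero as the range widens.

\begin{theorem}[One Matrix for Many Sizes]\label{thm:window}
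Let $L\ge16$ and $\ell=\ln(L/4)$, and let $\eta\in(0,1)$ solve $L^{-\eta}=\eta$. Then
\[
\frac{\eta(1-\eta)}{1+\eta}\;\le\;\liminf_{M\to\infty}\gamma(M,L)\;\le\;\sup_{M\ge1}\gamma(M,L)\;\le\;\frac{\ln(2\ell)}{\ell}.
\]
Both outer expressions are $(1+o(1))\ln\ln L/\ln L$ as $L\to\infty$.
\end{theorem}

The matrices giving the lower bound have random singular vectors and a truncated power-law spectrum $\lambda_i\propto i^{-1-\eta}$.

\section{Comparison of the Bounds}\label{sec:comparison}

Table~\ref{tab} evaluates Theorem~\ref{thm:main}(a) for $c=100$. The two bounds are already close at this size, and both lie well below the candidate.

\begin{table}[ht]
\centering
\caption{The excess of the second-stage ratio over $1$ for $c=100$. Our bounds are rounded outward.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
 & $r=110$ & $r=200$ & $r=400$ & $r=1000$\\
\hline
Candidate $c/r$ & 0.9091 & 0.5000 & 0.2500 & 0.1000\\
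Upper bound on $\Delta_\CB$ & 0.5383 & 0.1728 & 0.0725 & 0.0266\\
Lower bound on $\Delta_\CB$ & 0.5211 & 0.1703 & 0.0715 & 0.0263\\
\hline
\end{tabular}
\end{table}

For $r\gg c\gg 1$, Proposition~\ref{prop:wzl} guarantees an excess of about $2c/r$, against the optimum $c/(4r)$.
A better analysis of that algorithm could not close the whole gap.
It fixes $r_1=o(r)$ rows and then draws $r-r_1$ more with replacement, in proportion to their squared residual norms.
On a flat matrix of order $n=(1+o(1))r$, these draws are uniform over the remaining rows, and they miss $(1+o(1))n/e$ rows in expectation.
By Theorem~\ref{thm:flat}, the expected excess is at least $(1-o(1))\,c/(er)$ for every $\C$ of rank $c$.

\section{Discussions}

We have answered the question of \citet{wang2012} on the second-stage ratio, for algorithms that select both $\C$ and $\R$.
A lower bound of the proposed order holds at each fixed pair of sizes.
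Its asymptotically exact form is $2/(1+\sqrt{1-c/r})$, and a deterministic algorithm attains it.
Over a range of sizes with ratio $L$, the constant in front of $c/r$ falls to about $\ln\ln L/\ln L$.

Three points remain open.
First, for $r>c\ge2$ we locate $\Delta(c,r)$ only within the intervals of Theorem~\ref{thm:main}.
Second, the lower bound in Theorem~\ref{thm:window} takes $M$ large compared with $L$, and we do not know the order of $\gamma(1,L)$.
Third, Algorithm~\ref{alg} is far slower than the fast CUR algorithm, and it would be useful to reach the constant $1/4$ at a comparable cost.

\appendix

\section{Proofs}\label{sec:proofs}

We use two facts about $\psi$ throughout. With $\sigma=1+\sqrt{1-\beta}$ we have $\beta=2\sigma-\sigma^2$ and $\varphi(\beta)=\beta/\sigma^2$. Hence
\begin{equation}\label{eq:psi}
\varphi(\beta)-\psi(\beta,w)=\frac{\beta\,(1-\sigma w)^2}{\sigma^2(1-\beta w)}\ge0,
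\qquad\textrm{and also}\qquad \psi(\beta,w)\le\beta w .
\end{equation}

\subsection{The Proof of Theorem~\ref{thm:flat}}

\begin{proof}
Let $\D_J$ and $\D_I$ be the diagonal $0$--$1$ matrices marking the selected columns and rows.
Since $\A$ is unitary, $\PP=\A\D_J\A^*$ and $\Q=\A^*\D_I\A$.
Thus $\|\PP\A\|_F^2=c$ and $\EM_1=n-c$, which is $\|\A-\A_c\|_F^2$ because all singular values are $1$. By flatness,
\[
\|\PP\A\Q\|_F^2=\|\A\D_J\A^*\D_I\A\|_F^2=\|\D_J\A^*\D_I\|_F^2=cr/n .
\]
Therefore $\EM_2=\|\PP\A\|_F^2-\|\PP\A\Q\|_F^2=c(n-r)/n$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:vs}}\label{sec:proof_vs}

We first verify Lemma~\ref{lem:projector} and then prove the overlap inequality.

\begin{proof}[Proof of Lemma~\ref{lem:projector}]
Extend the $\uu_i$ to an orthonormal basis, with $\lambda_i=0$ for $i>\rho$.
For a Hermitian matrix, let $e_{j+1}(\cdot)$ denote the sum of its principal minors of order $j+1$, which is $e_{j+1}$ of its eigenvalues.
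For any vector $\w$,
\begin{align*}
\sum_{|J|=j}\det(\A_{:,J}^*\A_{:,J})\,\|(\I-\PP_J)\w\|_2^2
&=\sum_{|J|=j}\det\big([\A_{:,J},\w]^*[\A_{:,J},\w]\big)\\
&=e_{j+1}(\A\A^*+\w\w^*)-e_{j+1}(\A\A^*)
=\sum_{i=1}^m|\uu_i^*\w|^2\,e_j(\lambda_{-i}).
\end{align*}
The first equality is the base-times-height formula for volumes.
The second is the Cauchy--Binet formula for $[\A,\w]$ and for $\A$.
The third follows by expanding the principal minors in the basis $\{\uu_i\}$.
Dividing by $e_j$ and using the first identity in (\ref{eq:shift}) gives $\w^*(\I-\EB\PP)\w=\w^*(\I-\Pii_j(\A))\w$.
\end{proof}

\begin{lemma}[The Overlap Inequality]\label{lem:overlap}
For $0\le j<\rho$ we have $\pp^{(j)}\le\pp^{(j+1)}$ entrywise. For $1\le c\le r<\rho$,
\[
\big\langle\pp^{(c)},\pp^{(r+1)}\big\rangle\le\big\langle\pp^{(c+1)},\pp^{(r)}\big\rangle .
\]
\end{lemma}

\begin{proof}
Let $\dd^{(j)}=\pp^{(j+1)}-\pp^{(j)}$. Fix $i$ and write $g_l=e_l(\lambda_{-i})$, so that $e_l=g_l+\lambda_ig_{l-1}$. Then
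\[
d_i^{(j)}=\frac{\lambda_i(g_je_j-g_{j-1}e_{j+1})}{e_je_{j+1}}
=\frac{\lambda_i(g_j^2-g_{j-1}g_{j+1})}{e_je_{j+1}}
=\frac{\lambda_i\,s_{(2^j)}(\lambda_{-i})}{e_je_{j+1}} .
\]
This is positive, because $\lambda_{-i}$ has $\rho-1\ge j$ positive entries.
The first claim follows, and $\dd^{(j)}$ is a probability vector.

If $i<i'$, then up to order $\lambda_{-i'}$ arises from $\lambda_{-i}$ by raising the entry $\lambda_{i'}$ to $\lambda_i$.
By Lemma~\ref{lem:kt}, the likelihood ratio
\[
h_i=\frac{d_i^{(r)}}{d_i^{(c)}}=\frac{e_ce_{c+1}}{e_re_{r+1}}\cdot\frac{s_{(2^r)}(\lambda_{-i})}{s_{(2^c)}(\lambda_{-i})}
\]
is therefore nondecreasing in $i$. On the other hand, $p_i^{(c)}=1-e_c(\lambda_{-i})/e_c$ is nonincreasing in $i$.
Chebyshev's sum inequality with weights $\dd^{(c)}$ gives
\[
\langle\pp^{(c)},\dd^{(r)}\rangle=\sum_id_i^{(c)}p_i^{(c)}h_i
\le\Big(\sum_id_i^{(c)}p_i^{(c)}\Big)\Big(\sum_id_i^{(c)}h_i\Big)
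=\langle\pp^{(c)},\dd^{(c)}\rangle\le\langle\pp^{(r)},\dd^{(c)}\rangle .
\]
Adding $\langle\pp^{(c)},\pp^{(r)}\rangle$ to both ends finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vs}]
Put
\[
a=a_{c+1},\quad b=a_{r+1},\quad\beta=\frac{c+1}{r+1},\quad
u=\langle\pp^{(c)},\pp^{(r+1)}\rangle,\quad v=\langle\pp^{(c+1)},\pp^{(r)}\rangle .
\]
Note that $0\le u\le c$. We apply Lemma~\ref{lem:projector} to $\A$ and to $\A^*$. By independence and (\ref{eq:shift}),
\begin{equation}\label{eq:means}
\EB\,\EM_1=(c+1)a,\qquad
\EB\,\EM_2=\tr\big((\EB\PP)\A(\I-\EB\Q)\A^*\big)=\sum_i\lambda_ip_i^{(c)}\big(1-p_i^{(r)}\big)=bu .
\end{equation}
Next we evaluate $\sum_i\lambda_i(1-p_i^{(c)})(1-p_i^{(r)})$ in two ways, using (\ref{eq:shift}) first with $j=r$ and then with $j=c$.
Since $u\le v$ by Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:key}
b\,(r+1-u)=a\,(c+1-v)\le a\,(c+1-u).
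\end{equation}
Consequently
\[
\frac{\EB\,\EM_2}{\EB\,\EM_1}=\frac ba\cdot\frac{u}{c+1}\le\frac{u(c+1-u)}{(c+1)(r+1-u)}\le\mu_{c,r},
\]
which is (\ref{eq:vs}). The fraction being maximized in $\mu_{c,r}$ is $\psi(\beta,u/(c+1))$.
By (\ref{eq:psi}) it is at most $\varphi(\beta)$, and also at most $u/(r+1)\le c/(r+1)$.

Now let $c<r$ and $y=f_r/f_c$, so that $b/a=\beta y$.
By (\ref{eq:key}), $\beta y\le(c+1-u)/(r+1-u)\le\beta$, and so $y\le1$.
Rearranging (\ref{eq:key}) gives $u(1-\beta y)\le(c+1)(1-y)$.
Hence $\EB\,\EM_2/\EB\,\EM_1=\beta y\,u/(c+1)\le\psi(\beta,y)$.
\end{proof}

A volume sample consists of independent columns, so $\EM_2\ge\delta_\A(c,r)\,\EM_1$ for every outcome. We record the consequence
\begin{equation}\label{eq:delta}
\delta_\A(c,r)\le\EB\,\EM_2/\EB\,\EM_1\qquad(1\le c\le r<\rho).
\end{equation}

\subsection{The Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $\EM_0=\|(\I-\PP)\A_k\|_F^2$. When $\PP$ and $\Q$ are the projectors of a selection,
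\[
\Phi(\PP,\Q)=\frac{1-\theta}{\mu_{c,r}}\,\EM_2+\frac{\theta(c+1)}{k}\,\EM_0-\EM_1 .
\]
Take independent volume samples of $c$ columns and $r'$ rows.
If $r<\rho$, Theorem~\ref{thm:vs} gives $\EB\,\EM_2\le\mu_{c,r}\EB\,\EM_1$.
Otherwise the rows span the row space of $\A$ and $\EM_2=0$.
By Lemma~\ref{lem:projector} and (\ref{eq:shift}),
\[
\EB\,\EM_0=\sum_{i\le k}\lambda_i\big(1-p_i^{(c)}\big)=a_{c+1}\sum_{i\le k}p_i^{(c+1)}\le k\,a_{c+1}=\frac{k}{c+1}\,\EB\,\EM_1 .
\]
Therefore $\EB\,\Phi\le0$.

Reveal the sampled columns in a uniformly random order, and then the sampled rows.
Suppose that the columns revealed so far form $J$, and let $\B=(\I-\PP_J)\A$. For $K$ disjoint from $J$,
\[
\det(\A_{:,J\cup K}^*\A_{:,J\cup K})=\det(\A_{:,J}^*\A_{:,J})\,\det(\B_{:,K}^*\B_{:,K}),
\qquad \PP_{J\cup K}=\PP_J+\B_{:,K}\B_{:,K}^\dag .
\]
So the remaining indices form a volume sample of $c-|J|$ columns of $\B$,
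and the conditional mean of $\PP$ is $\bar\PP(J)$ by Lemma~\ref{lem:projector}.
The possible next columns are exactly those outside the current span.
The same statements hold for the rows.

The function $\Phi$ is affine in each argument, and the two samples stay independent under this conditioning.
The conditional mean of $\Phi$ is thus $\Phi(\bar\PP(J),\bar\Q(I))$.
It is an average of its possible values after the next step, so the choice made by Algorithm~\ref{alg} does not increase it.
Hence the output has $\Phi\le0$.
There are at most $cn+rm$ evaluations, each needing $\OM(1)$ decompositions and products;
the numbers $p_i^{(j)}$ are computed from the singular values by the recurrence for $e_j$.

The first two terms of $\Phi$ are nonnegative, so $\Phi\le0$ implies
\[
\EM_2\le\frac{\mu_{c,r}}{1-\theta}\,\EM_1\qquad\textrm{and}\qquad\frac{\theta(c+1)}{k}\,\EM_0\le\EM_1 .
\]
The first inequality is the first claim.
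The matrices $\A_k$ and $\A-\A_k$ have orthogonal row spaces, so
\[
\EM_1=\EM_0+\|(\I-\PP)(\A-\A_k)\|_F^2\le\frac{k}{\theta(c+1)}\,\EM_1+\|\A-\A_k\|_F^2
\]
when $\theta>0$. This gives the second claim.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

\begin{proof}
{\it Upper bounds.}
If $\rho\le r$, then $\delta_\A(c,r)=0$. Otherwise (\ref{eq:delta}) and Theorem~\ref{thm:vs} apply.
Thus $\Delta_\CB(c,r)\le\mu_{c,r}$, which gives the upper bounds in (a). For (b),
\[
\varphi\Big(\frac{c+1}{r+1}\Big)=\frac{c+1}{(\sqrt{r+1}+\sqrt{r-c}\,)^2}\le\frac{c+1}{(\sqrt r+\sqrt{r-c}\,)^2}=\Big(1+\frac1c\Big)\varphi\Big(\frac cr\Big).
\]
For (c), the function maximized in $\mu_{c,r}$ is $u/(c+1)$ when $r=c$, and it is $u(2-u)/(2(r+1-u))$ when $c=1$.
Both increase on $[0,c]$, so $\mu_{c,c}=c/(c+1)$ and $\mu_{1,r}=1/(2r)$.

{\it The lower bound in (a).}
For $n>r$, let $g(n)=\frac cn\cdot\frac{n-r}{n-c}$.
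By Theorem~\ref{thm:flat}, a flat matrix of order $n$ has $\delta_\A(c,r)=g(n)$.
Let $\epsilon=\varphi(c/(r+1))<1$, so that $c(1+\epsilon)^2=4\epsilon(r+1)$.
The inequality $g(n)\ge\epsilon$ is equivalent to
\[
\epsilon n^2-c(1+\epsilon)n+cr\le0 .
\]
The discriminant is $4\epsilon c$, and the roots are $n_0\pm\sqrt{c/\epsilon}$ with $n_0=2(r+1)/(1+\epsilon)>r$.
Since $\sqrt{c/\epsilon}\ge1$, the Fourier matrix of order $\lceil n_0\rceil$ proves the bound.

{\it The lower bound in (b).}
Let $n_1=r+\sqrt{r(r-c)}\ge r$.
A real Hadamard matrix of order $2(q+1)$ exists for every odd prime $q$ \citep{paley1933}.
By the prime number theorem, there is one of order $n$ with $n_1<n\le(1+o(1))n_1$.
If $r>c$, then $g(n_1)=\psi(c/r,r/n_1)=\varphi(c/r)$ by (\ref{eq:psi}).
As $(n-r)/(n-c)$ increases with $n$, we get $g(n)\ge(n_1/n)\varphi(c/r)$.
If $r=c$, then $g(n)=c/n=(n_1/n)\varphi(1)$.

{\it The lower bounds in (c).}
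We use the real symmetric matrices $\A=\I_n+\frac{t-1}{n}\1\1^T$ with $t>0$.
Matrices with Gram matrix of this form are the standard hard examples for Stage~1 \citep{deshpande2006,boutsidis2011}.

For $r=c$, take $n=c+1$, and suppose that column $j$ and row $i$ are left out.
All columns of $\A^{-1}=\I_n+\frac{1/t-1}{n}\1\1^T$ have the same norm $\alpha$.
With $\w=\A^{-1}\ii_j/\alpha$ and $\w'=\A^{-1}\ii_i/\alpha$, we have $\I-\PP=\w\w^T$ and $\I-\Q=\w'\w'^T$.
Hence $\EM_1=\alpha^{-2}$ and $\EM_2=\alpha^{-2}\|\PP\ii_i\|_2^2=\alpha^{-2}(1-w_i^2)$.
As $t\to0$ we have $\w\to\1/\sqrt n$, so $\EM_2/\EM_1\to c/(c+1)$ for all $i$ and $j$.

For $c=1$, fix $n>r$ and let $t\to\infty$. Write $\A^2=\I_n+\tau\1\1^T$ with $\tau=(t^2-1)/n$. If column $j$ is selected, then
\[
\EM_1=(n-1)\Big(1+\tau-\frac{\tau^2}{1+\tau}\Big)\to2(n-1),
\qquad
\EM_2=\frac{\|(\I-\Q)(\ii_j+\tau\1)\|_2^2}{1+\tau}.
\]
For any $r$ distinct rows, $\R\R^T=\I_r+\tau\1\1^T$ and $\R\1=t\1$. Thus
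\[
\|(\I-\Q)\1\|_2^2=n-\frac{t^2r}{1+r\tau}=\frac{n-r}{1+r\tau}.
\]
The term $\ii_j$ changes $\sqrt{\EM_2}$ by at most $(1+\tau)^{-1/2}$, so $\EM_2\to(n-r)/r$.
Hence $\delta_\A(1,r)\to\frac{n-r}{2r(n-1)}$. Finally let $n\to\infty$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:window}}

For the upper bound, we show that hardness at neighboring sizes forces $f_c$ to decay, while hardness at distant sizes limits the total decay.

\begin{proof}[Proof of the upper bound]
Let $N=LM$, and suppose that $\delta_\A(c,r)\ge\gamma c/r$ whenever $M\le c\le r\le N$, with $\gamma>0$.
By (\ref{eq:delta}) and (\ref{eq:vs2}),
\begin{equation}\label{eq:window}
\gamma\,\frac cr\le\psi\Big(\frac{c+1}{r+1},\frac{f_r}{f_c}\Big)\qquad(M\le c<r\le N).
\end{equation}
First take $(c,r)=(M,N)$. Since $\psi(\beta,y)\le\beta y$ and $\frac{M+1}{N+1}\le\frac{2M}{N}$, we get $f_N/f_M\ge\gamma/2$.

Next take $r=c+1$. Here $\psi(\beta,y)\le\beta(1-y)/(1-\beta)=(c+1)(1-y)$, so (\ref{eq:window}) gives
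\[
1-\frac{f_{c+1}}{f_c}\ge\frac{\gamma c}{(c+1)^2}\ge\frac{\gamma}{c+3}.
\]
Multiplying the ratios $f_{c+1}/f_c$ over $M\le c<N$, we obtain
\[
\frac\gamma2\le\frac{f_N}{f_M}\le\exp\Big(-\gamma\sum_{c=M}^{N-1}\frac1{c+3}\Big)\le\Big(\frac{N+3}{M+3}\Big)^{-\gamma}\le e^{-\gamma\ell}.
\]
As $L\ge16$, we have $\ln(2\ell)\ge1$. If $\gamma\ell>\ln(2\ell)$, then $\gamma e^{\gamma\ell}>\ell^{-1}\cdot2\ell=2$, a contradiction.
\end{proof}

For the lower bound we need an approximate analogue of a flat matrix with a prescribed spectrum.
Let $x_{c,r}=a_{r+1}\langle\pp^{(c)},\pp^{(r+1)}\rangle$. By (\ref{eq:means}) this is the mean of $\EM_2$ under volume sampling, and it depends only on $\lambda$.

\begin{lemma}[All Selections Are Typical]\label{lem:typical}
Let $n\ge4$, $\kappa\ge1$, and $\lambda_1,\dots,\lambda_n\in[1/\kappa,\kappa]$.
There is a real $n\times n$ matrix with these squared singular values such that,
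for all $1\le c\le r<n$, any $c$ distinct columns and $r$ distinct rows satisfy
\[
|\EM_1-f_c|\le48\kappa^2\sqrt n\qquad\textrm{and}\qquad|\EM_2-x_{c,r}|\le48\kappa^2\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $\A=\U\Si\V^T$, where $\Si=\mathrm{diag}(\sqrt{\lambda_i})$ and $\U,\V$ are independent and Haar distributed on $SO(n)$.
Fix a column set $J$ and a row set $I$.
Let $\PP'$ and $\Q'$ project onto the ranges of $(\Si\V^T)_{:,J}$ and $(\Si\U^T)_{:,I}$. Then
\[
\EM_1=\tr\big((\I-\PP')\Si^2\big),\qquad\EM_2=\tr\big(\PP'\Si(\I-\Q')\Si\big).
\]
If $\G$ and $\tilde\G$ have the same shape and full column rank, then
\[
\|\G\G^\dag-\tilde\G\tilde\G^\dag\|_F=\sqrt2\,\|(\I-\tilde\G\tilde\G^\dag)(\G-\tilde\G)\G^\dag\|_F\le\sqrt2\,\|\G-\tilde\G\|_F\|\G^\dag\|_2 .
\]
The singular values of $\Si$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.
So $\PP'$ and $\Q'$ are $\sqrt2\kappa$-Lipschitz functions of $\V$ and $\U$, respectively, in the Frobenius norm.
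In the traces above, each projector is paired with a matrix of Frobenius norm at most $\kappa\sqrt n$.
Hence $\EM_1$ and $\EM_2$ are $2\kappa^2\sqrt n$-Lipschitz functions of $(\U,\V)$.

Let $t=24\kappa^2\sqrt n$. By Lemma~\ref{lem:conc}, each of these functions deviates from its Haar mean by $t$ or more with probability at most $2e^{-3n}$.
There are at most $2\cdot4^n$ such functions, and $4\cdot4^ne^{-3n}<1$.
We can therefore fix $\U$ and $\V$ for which all deviations are less than $t$.

Haar measure is invariant under signed permutation matrices of determinant $1$, so the Haar means depend only on $c=|J|$ and $r=|I|$.
For the fixed matrix, $f_c$ and $x_{c,r}$ are weighted averages of $\EM_1$ and $\EM_2$ over selections of these sizes.
They too lie within $t$ of the respective Haar means, and the lemma follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of the lower bound]
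Fix $L$ and let $M\to\infty$. All asymptotic statements below are uniform in $M\le c\le r\le LM$.
Put $s=1+\eta$, $D=\lceil M^{1/10}\rceil$, $n=DM$, and
\[
\lambda_i=\max\{i/M,\,1/D\}^{-s},\qquad i=1,\dots,n .
\]
Let $\A$ be given by Lemma~\ref{lem:typical} with $\kappa=D^2$.
Its rank exceeds $LM$ for large $M$, and the error term in the lemma is $48D^{9/2}\sqrt M=o(M)$.

To estimate $f_c$ and $x_{c,r}$ we compare $p_i^{(j)}$ with numbers of the form $\lambda_i/(\lambda_i+z)$.
This is a standard device for fixed-size determinantal sampling \citep{barthelme2018}, and here an elementary form suffices.
By (\ref{eq:shift}) and $p_i^{(j)}\le p_i^{(j+1)}$,
\begin{equation}\label{eq:sandwich}
p_i^{(j)}\le\frac{\lambda_i}{\lambda_i+a_{j+1}}\le p_i^{(j+1)} .
\end{equation}
Uniformly for $z,z'$ in compact subsets of $(0,\infty)$,
\begin{align*}
\frac1M\sum_i\frac{\lambda_i}{\lambda_i+z}&\longrightarrow S(z):=\int_0^\infty\frac{dt}{1+zt^s}=S(1)\,z^{-1/s},\\
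\frac1M\sum_i\frac{\lambda_i^2}{(\lambda_i+z)(\lambda_i+z')}&\longrightarrow T(z,z'):=\int_0^\infty\frac{dt}{(1+zt^s)(1+z't^s)} .
\end{align*}
Indeed, the integrands decrease and lie in $[0,1]$, so each error is at most $1/M+1/D+\int_D^\infty dt/(zt^s)$.
The function $T$ is continuous, and partial fractions give
\begin{equation}\label{eq:T}
T(z,z')=\frac{zS(z)-z'S(z')}{z-z'}\qquad(z\ne z').
\end{equation}

For $M\le j\le LM$, define $z_j$ by $S(z_j)=j/M$; these numbers stay in a fixed compact subset of $(0,\infty)$.
Summing (\ref{eq:sandwich}) over $i$ gives $j\le\sum_i\lambda_i/(\lambda_i+a_{j+1})\le j+1$.
The sum $\sum_i\lambda_i/(\lambda_i+z)$ decreases in $z$, and $S$ is a continuous decreasing bijection of $(0,\infty)$.
It follows that $a_{j+1}=(1+o(1))z_j$.

Let $\beta=c/r\in[1/L,1]$. Then $z_r/z_c=\beta^{1+\eta}$, and (\ref{eq:T}) yields
\[
T(z_c,z_r)=\frac cM\,\omega(\beta),\qquad\omega(\beta)=\frac{1-\beta^\eta}{1-\beta^{1+\eta}},\qquad\omega(1)=\frac\eta{1+\eta}.
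\]
Clearly $\omega(\beta)\ge1-\beta^\eta$.
Also $\omega(\beta)\ge\eta/(1+\eta)$, by the inequality $w^q\le1-q(1-w)$ with $w=\beta^{1+\eta}$ and $q=\eta/(1+\eta)$.
Since $\pp^{(c+1)}-\pp^{(c)}$ is a probability vector, (\ref{eq:sandwich}) gives
\[
\langle\pp^{(c)},\pp^{(r+1)}\rangle\ge\langle\pp^{(c+1)},\pp^{(r+1)}\rangle-1
\ge\sum_i\frac{\lambda_i^2}{(\lambda_i+a_{c+1})(\lambda_i+a_{r+1})}-1=(1+o(1))\,c\,\omega(\beta).
\]
Thus $f_c=(1+o(1))cz_c$ and $x_{c,r}\ge(1-o(1))cz_r\omega(\beta)$.
Both are at least a positive constant times $M$, so the errors in Lemma~\ref{lem:typical} are negligible. We conclude that
\[
\frac rc\,\delta_\A(c,r)\ge(1-o(1))\,\beta^\eta\,\omega(\beta).
\]

Let $y=\beta^\eta$. By the choice of $\eta$ we have $y\in[\eta,1]$.
If $y\ge1-\eta$, then $y\,\omega(\beta)\ge(1-\eta)\eta/(1+\eta)$.
Otherwise $\eta\le y<1-\eta$, and $y\,\omega(\beta)\ge y(1-y)\ge\eta(1-\eta)$.
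This proves the lower bound.

Finally, $\zeta=\eta\ln L$ satisfies $\zeta e^{\zeta}=\ln L$, so $\zeta=(1+o(1))\ln\ln L$ as $L\to\infty$.
Hence $\eta(1-\eta)/(1+\eta)$ and $\ln(2\ell)/\ell$ are both $(1+o(1))\ln\ln L/\ln L$.
\end{proof}

\end{document}
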